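# Semidefinite programming bounds for codes from the quantum symmetry of the cube

Claude

*Autonomous unpublished manuscript*

**Abstract** Laurent showed that the $k$th Lasserre bound for the maximum size $A(n,d)$ of a binary code is given, for fixed $k$, by a semidefinite program of size $O(n^{2^{2k-1}-1})$. We lower the exponent to $k(2k-1)$ for a relaxation of this bound. The new hierarchy still starts with Delsarte's bound, its second member is at least as strong as Schrijver's bound and Laurent's refinements of it, and its $k$th member is exact when $A(n,d)\le k$. It is at least as strong as the tracial Lasserre hierarchy, which we reduce to the same size without loss. Both are computable in time $(n+1)^{O(k^2)}$, uniformly in $k$. Within the size of Laurent's $k$th program we obtain a bound that is at least as strong as hers and is exact whenever $A(n,d)\le 2^{k-1}$. In contrast, we prove that her hierarchy can need more than $A(n,d)/4$ steps to become exact.

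**Keywords** Binary code · Semidefinite programming · Lasserre hierarchy · Quantum automorphism · Pfaffian

**Mathematics Subject Classification** 90C22 · 94B65 · 05E30

## 1 Introduction

Let $A(n,d)$ be the largest number of binary words of length $n$ with pairwise Hamming distances at least $d$, where $1\le d\le n$. It is the stability number of the graph $\mathcal G(n,d)$ on $V=\{0,1\}^n$ in which distinct words are adjacent when their distance is less than $d$.

Delsarte's bound [6] on $A(n,d)$ uses pairs of words and is a linear program of size $O(n)$. Schrijver's bound $\ell_{\rm sch}$ [21] uses triples and is a semidefinite program of size $O(n^3)$. Laurent [16] applied Lasserre's construction [14] to $\mathcal G(n,d)$. Her Theorem 2 states that, for fixed $k$, the $k$th bound $\ell^{(k)}$ and its strengthening $\ell^{(k)}_+$ can be computed in polynomial time. The programs have size $O(n^{2^{2k-1}-1})$, and they are exact for $k\ge A(n,d)$. She also found bounds $\ell_{++}\le \ell_+\le\ell_{\rm sch}$ of size $O(n^3)$.

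Later work made the reduction explicit. Gijswijt [8] block-diagonalized the algebras involved, and Gijswijt, Mittelmann and Schrijver [9] solved programs based on quadruples; see also [1,19]. These reductions keep one variable for each orbit of the isometry group of $V$, so their exponent grows exponentially with the number of words. Recent work on asymptotic rates [7,20] concerns the value of such bounds, whereas our subject is their size.

We average the moment matrix over a larger family of symmetries. In Sect. 3.2 this gives bounds $\lambda^{(k)}_+\le\lambda^{(k)}$ satisfying
$$A(n,d)\le \ell^{(k)}\le\lambda^{(k)}\le\xi^{(k)},\qquad \lambda_+^{(2)}\le\ell_{++},\qquad \lambda^{(k)}=A(n,d)\ \text{ if } k\ge A(n,d).$$
Here $\xi^{(k)}$ is the tracial Lasserre bound of Gribling, de Laat and Laurent [10], and $\lambda_+^{(1)}$ is Delsarte's bound. In Sect. 3.3 we show that $\lambda^{(k)}$, $\lambda^{(k)}_+$ and $\xi^{(k)}$ are given by programs of size $O(n^{k(2k-1)})$, which can be built and solved in time $(n+1)^{O(k^2)}$. Thus polylogarithmic $k$ takes quasi-polynomial time.

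The saving allows us to strengthen Laurent's theorem at every level. In Sect. 3.4 we obtain a bound $\mu^{(k)}$ of size $O(n^{2^{2k-1}-1})$ with
$$A(n,d)\le\mu^{(k)}\le\min\big(\ell_+^{(k)},\ \lambda_+^{(2^{k-1})}\big).$$
In Sect. 3.5 we prove that the gain is strict for $k\ge6$. For infinitely many $(n,d)$ the bound $\mu^{(k)}$ is exact, while $\ell_+^{(j)}>A(n,d)+1$ for all $j\le 2^{k-3}$.

The symmetries we use are known. Banica, Bichon and Collins [2] identified the quantum automorphism group of the cube as a twist of the orthogonal group, and Gromada [12] related it to the Clifford algebra. The projections in Sect. 2.2 are a matrix model of the kind studied in [3]. The Pfaffians that appear are Valiant's matchgate signatures [22], as the planar description of quantum symmetry in [17] suggests. Our contribution is to use these symmetries to reduce the programs, including programs whose variables commute.

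We do not compute $\ell^{(k)}$ itself with a smaller exponent, and we claim no new numerical or asymptotic bound on $A(n,d)$.

**Some notation** A *code* is a stable set of $\mathcal G(n,d)$, possibly empty. Addition in $V$ is modulo 2, $|x|$ is the weight of $x$, and $\mathbf 1$ is the all-ones word. The isometry group of $V$ is $G$, and $\bar q$ is the average of a function $q$ over $G$.

We put $W_k=V^0\cup\dots\cup V^k$. Tuples $\mathbf x=(x_1,\dots,x_m)$ are concatenated by juxtaposition, $\mathbf x^*$ is the reversed tuple, and $x_{m+1}:=x_1$. The $i$th *column* of $\mathbf x$ is $\mathbf x[i]=(x_1(i),\dots,x_m(i))$. For $z:\{0,1\}^m\to\mathbb R$ we call $z^{\otimes n}(\mathbf x)=\prod_i z(\mathbf x[i])$ a *product function*.

Functions and matrices carry the standard inner product, and $(t)_m=t(t-1)\cdots(t-m+1)$. The *size* of a program bounds its number of variables, its number of constraints and the order of its matrices. Constants in size estimates may depend on $k$; those in running times are absolute.

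## 2 Algebraic preliminaries

### 2.1 Preliminaries on matrix $*$-algebras

A matrix $*$-algebra is a space of real square matrices that contains the identity and is closed under products and transposition. We use a variant of the regular $*$-representation of [4].

**Lemma 1** *Let $\mathcal A$ be a matrix $*$-algebra spanned by $X_1,\dots,X_N$, and let $B'$ be the orthogonal projection onto $\mathcal A$ of a symmetric matrix $B$. Then*
$$B'\succeq0\iff \big(\langle B,X_iX_j^{\rm T}\rangle\big)_{i,j=1}^N\succeq0 .$$

*Proof* The right-hand side says that $\langle B,XX^{\rm T}\rangle=\langle B',XX^{\rm T}\rangle\ge0$ for all $X\in\mathcal A$. This holds if $B'\succeq0$. Conversely, take for $X$ the projection onto the negative eigenspaces of $B'$, which is a polynomial in $B'$. □

Let $B$ be a matrix indexed by $W_k$. We identify its block on $V^r\times V^s$ with the function $\mathbf x\mathbf w^*\mapsto B_{\mathbf x,\mathbf w}$ on $V^{r+s}$. A *product matrix* has one block that is a product function and is zero elsewhere. If $X,X'$ are product matrices, then so is $X'X^{\rm T}$, and it is found by multiplying matrices of order at most $2^k$.

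**Example 1** For $m\ge1$, the $G$-orbit of $\mathbf x\in V^m$ is determined by the number of its columns in each pair $\{u,u+\mathbf 1\}$. Suppose that $z(u)=z(u+\mathbf 1)$ and $z(0)=1$. Then $z^{\otimes n}$ is a polynomial of degree at most $n$ in the remaining $2^{m-1}-1$ values of $z$, and its coefficients are the indicators of the orbits. Letting these values run through $\{0,\dots,n\}$ gives $(n+1)^{2^{m-1}-1}$ product functions that span the $G$-invariant functions on $V^m$.

### 2.2 Averaging over the quantum symmetries of the cube

Let $\mathrm{Cl}$ be the real Clifford algebra with anticommuting generators $\gamma_1,\dots,\gamma_n$ satisfying $\gamma_i^2=1$. For $x\in V$, let $\gamma_x$ be the product, in increasing order, of the $\gamma_i$ with $x(i)=1$. Let $*$ be the anti-automorphism fixing the generators, so that $\gamma_x^*=\gamma_x^{-1}$.

The coefficient of $1$ is a trace $\tau$, and the $\gamma_x$ form an orthonormal basis for $\langle a,b\rangle=\tau(a^*b)$. Each orthogonal matrix $g\in \mathrm O(n)$ acts on $\mathrm{Cl}$ as an isometric $*$-automorphism. As an $\mathrm O(n)$-module, $\mathrm{Cl}$ is the exterior algebra of $\mathbb R^n$, with $\gamma_x$ in degree $|x|$.

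Fix $g$. For $x,w\in V$, let $P_{xw}$ be the orthogonal projection of $\mathrm{Cl}$ onto the line spanned by $\eta_{xw}=\gamma_x^*\,g(\gamma_w)$.

**Lemma 2** *We have $P_{xw}P_{x'w'}=0$ unless $|x+x'|=|w+w'|$. Moreover, $\sum_wP_{xw}=\sum_xP_{xw}=I$.*

*Proof* Since $\tau$ is a trace,
$$\langle\eta_{xw},\eta_{x'w'}\rangle=\langle\gamma_x\gamma_{x'}^*,\ g(\gamma_w\gamma_{w'}^*)\rangle. \tag{1}$$
The two elements on the right have degrees $|x+x'|$ and $|w+w'|$, which gives the first claim. In particular, if either $x$ or $w$ is fixed, the $2^n$ unit vectors $\eta_{xw}$ form an orthonormal basis. □

For $\mathbf x,\mathbf w\in V^m$ put $P_{\mathbf x\mathbf w}=P_{x_1w_1}\cdots P_{x_mw_m}$, and let $\operatorname{tr}=2^{-n}\operatorname{Tr}$. For functions $q$ on $V^m$ define
$$(T_gq)(\mathbf x)=\sum_{\mathbf w\in V^m}\operatorname{tr}(P_{\mathbf x\mathbf w})\,q(\mathbf w),\qquad \Pi=\int_{\mathrm O(n)}T_g\,dg, \tag{2}$$
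where $dg$ is the Haar probability measure. For $m=0$ both maps are the identity.

For $u\in\{0,1\}^m$, the set $I(u)=\{a:u_a\ne u_{a+1}\}$ has even size. For a skew-symmetric $m\times m$ matrix $S$, put
$$q_S(\mathbf x)=\prod_{i=1}^n\operatorname{Pf}\big(S_{I(\mathbf x[i])}\big),$$
where $S_I$ is a principal submatrix and the empty Pfaffian is $1$. This is a $G$-invariant product function.

**Proposition 1** *The map $\Pi$ is an orthogonal projection. Its range $\mathcal Q_m$ is spanned by the $(n+1)^{\binom m2}$ functions $q_S$ with $S_{ab}\in\{0,\dots,n\}$ for $a<b$.*

*Proof* Let $m\ge1$, and define a linear map $E:\mathbb R^{V^m}\to\mathrm{Cl}^{\otimes m}$ on basis vectors by
$$E\mathbf x=\gamma_{x_1}\gamma_{x_2}^*\otimes\gamma_{x_2}\gamma_{x_3}^*\otimes\dots\otimes\gamma_{x_m}\gamma_{x_1}^* .$$
The trace of a product of rank-one projections is the cyclic product of the inner products of their unit vectors. So (1) gives $T_g=2^{-n}E^{\rm T}g^{\otimes m}E$. Hence $\Pi=2^{-n}E^{\rm T}RE$, where $R$ is the orthogonal projection onto the $\mathrm O(n)$-invariants of $\mathrm{Cl}^{\otimes m}$.

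We have $E\mathbf x=\varepsilon\,\gamma_{s_1}\otimes\dots\otimes\gamma_{s_m}$ with $s_a=x_a+x_{a+1}$ and $\varepsilon=\pm1$. Every sequence with $s_1+\dots+s_m=0$ arises from exactly $2^n$ tuples. So $2^{-n}EE^{\rm T}$ is the orthogonal projection onto the span of the corresponding basis tensors. This span is the fixed space of the diagonal matrices in $\mathrm O(n)$, and so it contains the invariants. It follows that $\Pi$ is an orthogonal projection, and that its range is the image of the invariants under $E^{\rm T}$.

Identify $\mathrm{Cl}^{\otimes m}$, isometrically and as an $\mathrm O(n)$-module, with the exterior algebra on generators $\theta_{ai}$ ($a\le m$, $i\le n$). The tensor $\gamma_{s_1}\otimes\dots\otimes\gamma_{s_m}$ corresponds to the lexicographically ordered product of the $\theta_{ai}$ with $s_a(i)=1$.

By the first fundamental theorem [23], the invariants in tensor powers of $\mathbb R^n$ are spanned by complete pairings of the factors. Passing to the exterior quotient, the invariants here are spanned by monomials in the commuting elements $\omega_{ab}=\sum_i\theta_{ai}\theta_{bi}$, $a<b$. Up to nonzero factors, these monomials are the coefficients of the following polynomial in the $S_{ab}$:
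$$\exp\Big(\sum_{a<b}S_{ab}\omega_{ab}\Big)=\prod_{i=1}^n\ \sum_{|I|\text{ even}}\operatorname{Pf}(S_I)\prod_{a\in I}\theta_{ai}. \tag{3}$$
It has degree at most $n$ in each variable. Its values on the stated grid therefore span the invariants.

It remains to check that $E^{\rm T}$ maps (3) to $q_S$. The factors of $E\mathbf x$ multiply to $1$ in $\mathrm{Cl}$, so $\gamma_{s_1}\cdots\gamma_{s_m}=\varepsilon$. Sort the generators in this product by their index $i$, never exchanging equal generators. Each generator occurs an even number of times, so the sorting permutation has sign $\varepsilon$. Applying the same permutation in the exterior algebra gives
$$E\mathbf x=\prod_{i=1}^n\ \prod_{a\in I(\mathbf x[i])}\theta_{ai}.$$
Its inner product with (3) is $q_S(\mathbf x)$. □

In particular, $\Pi\bar q=\Pi q$. The *profile* of $\mathbf x$ is the sequence $(|x_a+x_{a+1}|)_{a=1}^m$.

**Lemma 3** *If $q$ is constant on the tuples with the same profile as $\mathbf x$, then $(\Pi q)(\mathbf x)=q(\mathbf x)$.*

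*Proof* By Lemma 2, $\operatorname{tr}(P_{\mathbf x\mathbf w})$ vanishes unless the profiles agree, and its sum over $\mathbf w$ is $1$. □

We apply $T_g$ and $\Pi$ block by block to matrices indexed by $W_k$. Let $U_g$ be the block matrix indexed by $W_k$ whose $(\mathbf x,\mathbf w)$ block is $P_{\mathbf x\mathbf w}$ for tuples of equal length, and zero otherwise. It is orthogonal, because $\sum_wP_{xw}P_{x'w}=\delta_{xx'}I$.

**Proposition 2** *The map $\Pi$ preserves positive semidefiniteness. Its range $\mathcal A_k$ consists of the matrices $B$ for which $B\otimes I$ commutes with every $U_g$. Thus $\mathcal A_k$ is a matrix $*$-algebra, spanned by at most $(k+1)^2(n+1)^{k(2k-1)}$ product matrices.*

*Proof* The matrix $T_gB$ is obtained by applying $\operatorname{tr}$ to each block of $U_g(B\otimes I)U_g^{\rm T}$. This gives the first claim. It also gives
$$\langle B,T_gB\rangle=2^{-n}\langle B\otimes I,\,U_g(B\otimes I)U_g^{\rm T}\rangle\le\langle B,B\rangle,$$
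with equality exactly when $B\otimes I$ commutes with $U_g$. Since $\Pi$ is an orthogonal projection, $\Pi B=B$ is equivalent to $\langle B,\Pi B\rangle=\langle B,B\rangle$. By continuity, this means equality for every $g$. The spanning set comes from Proposition 1. □

## 3 Semidefinite programming bounds for the coding problem

### 3.1 Lasserre's construction and its tracial analogue

Let $k\ge1$. For $L:W_{2k}\to\mathbb R$, put
$$M_k(L)=\big(L(\mathbf x\mathbf w^*)\big)_{\mathbf x,\mathbf w\in W_k},\qquad v(L)=\sum_{x\in V}L(x).$$
Let $\mathcal T_k$ be the space of functions $L$ that are invariant under rotation and reversal of tuples and satisfy
$$L(\mathbf u\,xx\,\mathbf w)=L(\mathbf u\,x\,\mathbf w),\qquad L(\mathbf u\,xx'\,\mathbf w)=0\ \text{ if } x,x' \text{ are adjacent}. \tag{4}$$
Let $\mathcal C_k\subseteq\mathcal T_k$ consist of the functions $L(\mathbf x)=y_{\{x_1,\dots,x_m\}}$ with $y_I=0$ whenever $I$ is not a code.

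For a code $C$, let $L_C(\mathbf x)$ be $1$ if all entries of $\mathbf x$ lie in $C$, and $0$ otherwise. By Möbius inversion, the $L_C$ with $|C|\le2k$ form a basis of $\mathcal C_k$.

The Lasserre bound [16, (19), (22)] and the tracial bound [10] of $\mathcal G(n,d)$ are
$$\ell^{(k)}=\max\{v(L): L\in\mathcal C_k,\ L(\emptyset)=1,\ M_k(L)\succeq0\}, \tag{5}$$
$$\xi^{(k)}=\max\{v(L): L\in\mathcal T_k,\ L(\emptyset)=1,\ M_k(L)\succeq0\}. \tag{6}$$
For $L\in\mathcal C_k$, the matrix $M_k(L)$ is the usual moment matrix $(y_{I\cup J})_{|I|,|J|\le k}$ with repeated rows and columns. The bound $\ell_+^{(k)}$ adds to (5) the constraints
$$0\le\bar y_I\le\bar y_J\qquad(J\subseteq I,\ |I|\le2k). \tag{7}$$
By invariance, it makes no difference whether these are imposed on $y$ or on $\bar y$. The bound $\ell_+^{(1)}$ is Delsarte's bound [16].

**Lemma 4** *Let $L\in\mathcal T_k$ with $L(\emptyset)=1$.*

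(i) *We have $\Pi L\in\mathcal T_k$, $(\Pi L)(\emptyset)=1$, $v(\Pi L)=v(L)$ and $M_k(\Pi L)=\Pi M_k(L)$.*

(ii) *If $M_k(L)\succeq0$, then $|L|\le1$ everywhere.*

*Proof* (i) The function $T_gL$ is invariant under rotation and reversal, by the corresponding properties of the trace. The first relation in (4) follows from $P_{xw}P_{xw'}=\delta_{ww'}P_{xw}$. If $x,x'$ are adjacent, then $P_{xw}P_{x'w'}$ vanishes unless $w,w'$ are adjacent, which gives the second. The objective is preserved because $\sum_x\operatorname{tr}P_{xw}=1$. The other assertions hold by definition.

(ii) The principal submatrix indexed by $\mathbf u$ and $\mathbf ux$ has the form $\left(\begin{smallmatrix}a&b\\b&b\end{smallmatrix}\right)$, so $b\le a$. By induction the diagonal entries are at most $1$. Every value of $L$ is an entry of $M_k(L)$. □

Lemma 4 and Proposition 2 show that averaging loses nothing in the tracial program:
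$$\xi^{(k)}=\max\{v(L): L\in\mathcal T_k,\ L(\emptyset)=1,\ \Pi M_k(L)\succeq0\}. \tag{8}$$

### 3.2 The bounds $\lambda^{(k)}$

The map $\Pi$ need not preserve $\mathcal C_k$. We keep all the linear conditions defining $\mathcal C_k$ and average only the matrix:
$$\lambda^{(k)}=\max\{v(L): L\in\mathcal C_k,\ L(\emptyset)=1,\ \Pi M_k(L)\succeq0\}. \tag{9}$$
Call a set *small* if it is contained in $\{r,r+\mathbf 1,x,x'\}$ for some $r,x,x'\in V$. The bound $\lambda_+^{(k)}$ adds to (9) the constraints (7) for small $I$. Both sequences are nonincreasing in $k$.

Call a tuple *small* if it has length at most 3, or has the form $(x,r,r',x')$ with $r'\in\{r,r+\mathbf 1\}$. Triples with the same distances are $G$-equivalent, and $G$ preserves antipodal pairs. Hence the tuples sharing the profile of a small tuple form a single $G$-orbit. By Lemma 3,
$$(\Pi L)(\mathbf x)=\bar L(\mathbf x)\qquad\text{for small }\mathbf x. \tag{10}$$
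Every small set can be ordered as a small tuple.

**Theorem 1** *The following hold for all $n$, $d$ and $k$.*

(i) $A(n,d)\le\ell^{(k)}\le\lambda^{(k)}\le\xi^{(k)}$ *and* $\ell_+^{(k)}\le\lambda_+^{(k)}\le\lambda^{(k)}$.

(ii) $\lambda_+^{(1)}$ *is Delsarte's bound, and* $\lambda_+^{(2)}\le\ell_{++}\le\ell_{\rm sch}$.

(iii) *Let $B\subseteq V$ be a nonempty union of spheres centred at $0$, and let $\alpha$ be the largest size of a code in $B$. If $k\ge\alpha$, then $\lambda^{(k)}\le2^n\alpha/|B|$. In particular, $\lambda^{(k)}=\lambda^{(k)}_+=A(n,d)$ if $k\ge A(n,d)$.*

*Proof* (i) Each $L_C$ is feasible for (5) and (7). The other inequalities follow from Proposition 2 and (8).

(ii) We may take $L=\bar L$. For $k=1$, relation (10) gives $\Pi M_1(L)=M_1(L)$, so $\lambda_+^{(1)}=\ell_+^{(1)}$.

The program for $\ell_{++}$ [16, Sect. 3.3.3] maximizes $v(L)$ over invariant $L$ with $L(\emptyset)=1$. It imposes edge conditions and instances of (7) on small sets. It also requires the principal submatrix of $M_2(L)$ indexed by the tuples $\emptyset$, $(x)$, $(x,0)$, $(x,\mathbf 1)$, for $x\in V$, to be positive semidefinite. The entries of this submatrix are values of $L$ on small tuples. By (10) it is also a principal submatrix of $\Pi M_2(L)$. Hence $\lambda_+^{(2)}\le\ell_{++}$, and $\ell_{++}\le\ell_{\rm sch}$ is proved in [16].

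(iii) Let $\beta(x,r)$ be the indicator of $x+r\in B$. For $0\le s\le k$, let $X_s$ have entry $\prod_a\beta(x_a,r)$ at $(\mathbf x,r)\in V^s\times V^1$, and be zero elsewhere. We first show that $X_s\in\mathcal A_k$. Fix $g$ and $r$. By Lemma 2,
$$F_x:=\sum_w\beta(w,r)P_{xw}=\sum_{w,r'}\beta(w,r)P_{xw}P_{r'r}=\sum_{r'}\beta(x,r')P_{r'r}.$$
The $(\mathbf x,r)$ block of $U_g(X_s\otimes I)$ is $F_{x_1}\cdots F_{x_s}$. The $P_{r'r}$ are mutually orthogonal projections with sum $I$, so this product equals $\sum_{r'}\prod_a\beta(x_a,r')P_{r'r}$. That is the corresponding block of $(X_s\otimes I)U_g$, as required.

Now let $L=\sum_Cc_CL_C$ be feasible for (9). For $0\le i\le\alpha$ put
$$\pi_i=2^{-n}\sum_{r\in V}\ \sum_{C:\ |C\cap(r+B)|=i}c_C .$$
Then $\sum_i\pi_i=1$ and $\sum_ii\pi_i=2^{-n}|B|\,v(L)$. For a polynomial $f(t)=\sum_{s\le k}f_st^s$, the matrix $X=\sum_sf_sX_s$ lies in $\mathcal A_k$, so
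$$0\le\langle M_k(L),XX^{\rm T}\rangle=2^n\sum_i\pi_if(i)^2 .$$
Since $k\ge\alpha$, we may take for $f$ the Lagrange polynomials of $\{0,\dots,\alpha\}$. Thus every $\pi_i$ is nonnegative, and $2^{-n}|B|v(L)\le\alpha$. The last assertion is the case $B=V$. □

### 3.3 Computing the bounds

Programs (8) and (9) depend on $L$ through few linear functionals. We must find the linear relations among these functionals without listing the orbits of $V^{2k}$.

Let $\mathcal L$ be $\mathcal C_k$ or $\mathcal T_k$. Let $q_i=z_i^{\otimes n}$ ($0\le i\le N$) be product functions with integer $z_i$, each defined on some $V^m$ with $m\le2k$ and extended by zero. Assume that $q_0$ is the indicator of the empty tuple, and put $c(L)=(\langle L,q_i\rangle)_i$.

**Proposition 3** *Consider maximizing a linear function of $c(L)$ over $L\in\mathcal L$ with $L(\emptyset)=1$, subject to linear matrix inequalities in $c(L)$, all with rational data. Assume that:*

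(a) *the constraints hold for every $L_C$ and, if $\mathcal L=\mathcal T_k$, for every $L$ feasible for* (6);

(b) *the constraints imply $|c_i(L)|\le\|q_i\|_1$ for all $i$.*

*Then this is a semidefinite program in at most $\dim\operatorname{span}\{q_i\}$ variables. It can be constructed, and its optimum found to within $\epsilon$, in time polynomial in $(n+1)^{k^2}$, $\log(1/\epsilon)$ and the length of the data, including the $z_i$.*

*Proof* We begin by determining the space $c(\mathcal L)$. The space $\mathcal L$ has a basis consisting of the indicators of disjoint *classes* of tuples.

- For $\mathcal C_k$, a class consists of the tuples whose set of entries is a given code.
- For $\mathcal T_k$, *reduce* a tuple by merging equal cyclic neighbours as long as possible. A class consists of the tuples with a given reduction, up to rotation and reversal, where no two cyclic neighbours are adjacent in $\mathcal G(n,d)$.

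Hence $c(\mathcal L)$ is the column space of the Gram matrix
$$\Gamma_{ij}=\sum_{\text{classes }K}\langle1_K,q_i\rangle\langle1_K,q_j\rangle=\sum_{\mathbf x,\mathbf w\text{ in a common class}}q_i(\mathbf x)\,q_j(\mathbf w).$$
Whether $\mathbf x$ and $\mathbf w$ lie in a common class can be read from the distance matrix of $\mathbf x\mathbf w$. The sum of $q_i(\mathbf x)q_j(\mathbf w)$ over the pairs with distance matrix $D$ is the coefficient of $\prod_{a<b}\zeta_{ab}^{D_{ab}}$ in
$$\Big(\sum_{u,u'}z_i(u)\,z_j(u')\prod_{a<b:\ (uu')_a\ne(uu')_b}\zeta_{ab}\Big)^n .$$
This polynomial has at most $(n+1)^{\binom{4k}2}$ monomials, so $\Gamma$ can be computed in the stated time.

Choose a maximal independent set of rows of $\Gamma$ that includes row $0$. The corresponding $c_i$ are free coordinates on $c(\mathcal L)$, and the others are computable rational combinations of them. After setting $c_0=1$ we have an explicit semidefinite program with a bounded feasible region.

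Next we show that $\mathcal L$ is spanned by feasible functions with values in $\Delta^{-1}\mathbb Z$, where $\Delta=(2k)!(4k)^{2k}$. For $\mathcal C_k$, take the $L_C$.

For $\mathcal T_k$, let $\mathbf x$ be a reduced tuple of length $m\ge3$ belonging to a class. Given $\sigma_1,\dots,\sigma_m\in\{j/(4k):0\le j\le2k\}$, choose unit vectors $e_1,\dots,e_m\in\mathbb R^m$ with $\langle e_a,e_{a+1}\rangle=\sigma_a$ cyclically and all other pairs orthogonal. They exist by diagonal dominance. The matrices
$$p_w=\sum_{a:\,x_a=w}e_ae_a^{\rm T}\qquad(w\in V)$$
are projections, and $p_wp_{w'}=0$ for adjacent $w,w'$. So $L(\mathbf w)=\frac1m\operatorname{Tr}(p_{w_1}\cdots p_{w_r})$ is feasible for (6), and its values lie in $\Delta^{-1}\mathbb Z$.

As a polynomial in $\sigma$, this function has degree at most $2k$. For reduced $\mathbf w$, the coefficient of $\sigma_1\cdots\sigma_m$ in $mL(\mathbf w)$ counts the closed walks on the $m$-cycle that spell $\mathbf w$ and use every edge once. It is therefore a positive multiple of the indicator of the class of $\mathbf x$. By interpolation, that indicator lies in the span of our functions. The $L_C$ with $|C|\le2$ then supply the classes of reduced length at most 2.

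The feasible region thus contains a full-dimensional simplex whose vertices have coordinates in $\Delta^{-1}\mathbb Z$. Together with (b), this gives an outer radius and an inner radius of polynomial bit length. Gaussian elimination tests positive semidefiniteness and finds a separating hyperplane when the test fails. The ellipsoid method [13] now finds the optimum to within $\epsilon$ in the stated time. □

**Theorem 2** *Each of $\lambda^{(k)}$, $\lambda_+^{(k)}$ and $\xi^{(k)}$ is the optimum of a semidefinite program of size $O(n^{k(2k-1)})$. Given $n$, $d$, $k$ and $\epsilon$, each can be computed to within $\epsilon$ in time $(n+1)^{O(k^2)}\operatorname{poly}(\log(1/\epsilon))$.*

*Proof* Let $X_1,X_2,\dots$ be the product matrices from Proposition 2. By Lemma 1, the constraint $\Pi M_k(L)\succeq0$ in (8) and (9) is equivalent to
$$\big(\langle M_k(L),X_iX_j^{\rm T}\rangle\big)_{i,j}\succeq0.$$
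Each entry has the form $\langle L,q\rangle$, where $q$ is the integer product function in the relevant block of $X_iX_j^{\rm T}$. Since $\mathcal A_k$ is an algebra, $q$ lies in some $\mathcal Q_m$.

Apply Proposition 3 to these functions together with the $q_S$ of Proposition 1 for $m\le2k$. The objective is the case $m=1$. The span has dimension at most $(2k+1)(n+1)^{k(2k-1)}$, and the data have length $(n+1)^{O(k^2)}$. Condition (a) follows from Proposition 2. For (b), we have $\langle L,q\rangle=\langle\Pi L,q\rangle$, and $|\Pi L|\le1$ by Lemma 4.

For $\lambda_+^{(k)}$ there are $O(n^3)$ further inequalities, or $O(n)$ if $k=1$. By (10), each $\bar y_I$ occurring in them equals $\langle L,q\rangle$, where $q\in\mathcal Q_m$ is the projection of the indicator of one tuple $\mathbf x$. We expand $q$ in the $q_S$ by solving a linear system, using
$$\langle q,q_S\rangle=q_S(\mathbf x),\qquad\langle z^{\otimes n},z'^{\otimes n}\rangle=\langle z,z'\rangle^n. \tag{11}$$
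No new variables are needed. □

### 3.4 Refining Laurent's bounds

Put $h=2^{k-1}$, so that $h\ge k$. Let $\mu^{(k)}$ be the maximum of $v(L)$ over the functions $L\in\mathcal C_h$ that are feasible for $\lambda_+^{(h)}$ and for which the restriction of $\bar L$ to $W_{2k}$ is feasible for $\ell_+^{(k)}$.

**Theorem 3** *We have*
$$A(n,d)\le\mu^{(k)}\le\ell_+^{(k)},\qquad \mu^{(k)}\le\lambda_+^{(2^{k-1})}\le\xi^{(2^{k-1})},$$
*and $\mu^{(k)}=A(n,d)$ whenever $A(n,d)\le2^{k-1}$. The bound $\mu^{(k)}$ is the optimum of a semidefinite program of size $O(n^{2^{2k-1}-1})$. It can be computed to within $\epsilon$ in time $(n+1)^{O(4^k)}\operatorname{poly}(\log(1/\epsilon))$.*

*Proof* Every $L_C$ is feasible. The other inequalities and the exactness follow from the definition and Theorem 1.

Start from the program for $\lambda_+^{(h)}$ and add the product functions of Example 1 for $m\le2k$. The resulting product matrices span the algebra of $G$-invariant matrices indexed by $W_k$. The orthogonal projection onto this algebra is averaging over $G$. Lemma 1 therefore expresses $M_k(\bar L)\succeq0$ by a matrix of order $O(n^{2^{2k-1}-1})$.

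The constraints (7) are needed for one $I$ in each orbit, and they are expanded as in (11). Condition (b) holds for the new functions because $|\bar L|\le1$ on $W_{2k}$. So Proposition 3 applies at level $h$. The size estimate follows from
$$h(2h-1)=2^{2k-1}-2^{k-1}\le2^{2k-1}-1. \qquad\square$$

### 3.5 Comparison with Lasserre's hierarchy

For $2d>n$, Plotkin's bound [18] is $A(n,d)\le2\lfloor d/(2d-n)\rfloor$. Delsarte's bound is at most the unrounded value $2d/(2d-n)$. We show that low levels of Lasserre's hierarchy asymptotically gain nothing over this unrounded value.

**Theorem 4** *Let $\frac12<\delta<1$, $p=2\delta/(2\delta-1)$ and $d=\lceil\delta n\rceil$. If $k<p/4$, then $\ell_+^{(k)}\to p$ as $n\to\infty$.*

The proof builds a formal code with a real number $t$ of words. Extending a counting formula to nonintegral parameters is the idea behind the lower bounds of Grigoriev [11] and Laurent [15]. The formal sums below are those of Deligne's interpolation of the symmetric groups [5].

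Fix a real $t>4k$. The *pattern* of a tuple of labels is the partition of its positions given by equality of labels. Suppose that $F(a,b)$ depends only on the pattern of $(a,b)$, and that $a$ has pattern $\pi$. Define
$$\sum_bF(a,b)=\sum_\rho(t-|\pi|)_{|\rho|-|\pi|}\,F(\rho),$$
where $\rho$ runs over the patterns of $(a,b)$ that restrict to $\pi$. For large integral $t$ this is the ordinary sum over labels in $\{1,\dots,t\}$. Sums may therefore be interchanged and multiplied out as usual, since for fixed summands these rules are polynomial identities in $t$. In a sum over all of $m\le4k$ labels, every pattern $\rho$ has positive weight $(t)_{|\rho|}$.

For $m\le2k$ distinct labels, give the bit string $u\in\{0,1\}^m$ the probability
$$\frac{(t/2)_{|u|}\,(t/2)_{m-|u|}}{(t)_m}. \tag{12}$$
These distributions are positive, symmetric and consistent under taking marginals. For even integral $t$, they are the marginals of a uniformly random map $\phi:\{1,\dots,t\}\to\{0,1\}$ taking each value $t/2$ times.

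Taking $n$ independent copies assigns a random word $Z_a\in V$ to each label $a$. A joint law is defined for any $2k$ labels. Fix an ordering $\vec I$ of each set $I\subseteq V$. For codes $I,J$ of size at most $k$, put
$$N_{I,J}=\sum_{a,b}\Pr[Z_a=\vec I,\ Z_b=\vec J],$$
where $a$ and $b$ are injective tuples of labels of lengths $|I|$ and $|J|$.

**Lemma 5** *The matrix $N$ is positive semidefinite.*

*Proof* A *kernel* is a function $K(a,b)$ of two $k$-tuples of labels that depends only on their joint pattern and takes values in the real square matrices of a fixed order. Kernels of a given order form a finite-dimensional algebra with identity, under
$$(KK')(a,c)=\sum_bK(a,b)K'(b,c),\qquad K^*(a,b)=K(b,a)^{\rm T}.$$
The form $\langle K,K'\rangle=\sum_{a,b}\langle K(a,b),K'(a,b)\rangle$ is positive definite, and $\langle KX,Y\rangle=\langle X,K^*Y\rangle$.

Call $K=K^*$ *positive* if $\langle X,KX\rangle\ge0$ for all kernels $X$. In that case left multiplication by $K$ has a square root that is a polynomial in it. So $K=B^2$ for a kernel $B=B^*$.

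If $K=B^2$ and $K'=B'^2$ are positive, then so is their pointwise tensor product. Indeed,
$$\langle X,(K\otimes K')X\rangle=\sum_{c,c',e}\Big\|\sum_a\big(B(a,c)\otimes B'(a,c')\big)^{\rm T}X(a,e)\Big\|^2\ge0,$$
because the outer sum involves only $3k$ labels.

For $u,u'\in\{0,1\}^k$, let $K_0(a,b)_{u,u'}$ be the probability under (12) that $a$ receives the bits $u$ and $b$ receives $u'$. We claim that $K_0$ is positive. Fix the entries of $X$. For large even integers $t$,
$$\langle X,K_0X\rangle=\sum_e\sum_{u'}\mathbb E\Big(\sum_aX(a,e)_{\phi(a),u'}\Big)^2 .$$
Exactly $t/2$ labels receive each bit. The innermost sum is therefore a polynomial in $t$ that depends only on $u'$, the pattern of $e$ and the bits $\phi(e)$. Denote it by $H_{u'}(e,\phi(e))$. Then
$$\langle X,K_0X\rangle=\sum_e\sum_{u,u'}\Pr[e\text{ receives }u]\ H_{u'}(e,u)^2 .$$
Both sides are rational functions of $t$ with no poles for $t>4k$. The identity thus holds for our real $t$, where its right-hand side is nonnegative. This proves the claim.

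Consequently $K=K_0^{\otimes n}$ is positive. Its entries are $K(a,b)_{\mathbf x,\mathbf w}=\Pr[Z_a=\mathbf x,Z_b=\mathbf w]$. Given a vector $f=(f_I)$, define $F(a)\in\mathbb R^{V^k}$ to be zero if $a$ is not injective, and otherwise
$$F(a)_{\mathbf x}=\sum_{I:\ \mathbf x\text{ begins with }\vec I}\frac{f_I}{(t-|I|)_{k-|I|}} .$$
Summing out the unused words and labels gives $f^{\rm T}Nf=\sum_{a,b}F(a)^{\rm T}K(a,b)F(b)$. This equals $t^{-k}\langle X,KX\rangle$ for $X(a,e)=F(a)\omega^{\rm T}$, where $\omega$ is any fixed unit vector. Hence it is nonnegative. □

*Proof of Theorem 4* We have $\ell_+^{(k)}\le\ell_+^{(1)}\le p$. For the lower bound, fix $t$ with $4k<t<p$. For a code $I$ of size $s\le2k$, set
$$y_I=(t)_s\Pr[(Z_1,\dots,Z_s)=\vec I],$$
and set $y_I=0$ for other sets. Then $y_\emptyset=1$ and $\sum_xy_{\{x\}}=t$.

Under (12), the conditional probability of any further bit is at most $\kappa=t/(2t-4k)<1$. Thus $y_{I\cup\{x\}}\le t\kappa^ny_I$ for $x\notin I$, and (7) holds for large $n$.

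Two distinct labels receive different bits with probability
$$\frac t{2(t-1)}>\frac p{2(p-1)}=\delta.$$
So the probability that their words are at distance less than $d$ tends to $0$.

Let $Y=(y_{I\cup J})$, indexed by the codes of size at most $k$. The other rows of the moment matrix vanish. In the sum defining $N_{I,J}$, consider the pattern in which two labels agree exactly when their prescribed words agree. If $I\cup J$ is a code, this pattern contributes $y_{I\cup J}$. Every other nonzero contribution comes from an outcome in which two distinct labels receive words at distance less than $d$.

For fixed lengths and a fixed pattern, different pairs $(I,J)$ describe disjoint outcomes. The number of patterns and their weights do not depend on $n$. Hence $N-Y$ is entrywise nonnegative, and its row sums $\epsilon_I$ satisfy $\sum_I\epsilon_I\to0$. Diagonal dominance and Lemma 5 give
$$Y+\operatorname{diag}(\epsilon_I)\succeq N\succeq0. \tag{13}$$

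We supply the diagonal term by adding actual codes. Let $y^C$ be the vector corresponding to $L_C$. The quadratic form of its moment matrix is $f(C)^2$, where $f(C)=\sum_{I\subseteq C}f_I$. Möbius inversion and the Cauchy–Schwarz inequality give $f_I^2\le2^k\sum_{C\subseteq I}f(C)^2$. By (13), the vector
$$y'=y+2^k\sum_I\epsilon_I\sum_{C\subseteq I}y^C$$
has a positive semidefinite moment matrix. It satisfies (7) and vanishes outside codes. Moreover $y'_\emptyset\to1$ and $\sum_xy'_{\{x\}}\ge t$. Dividing by $y'_\emptyset$ gives $\liminf\ell_+^{(k)}\ge t$. Now let $t\to p$. □

**Corollary 1** *Let $M\ge4$ be even, define $\delta$ by $2\delta/(2\delta-1)=M+\frac32$, and let $d=\lceil\delta n\rceil$. For all sufficiently large $n$,*
$$\lambda^{(M)}=A(n,d)=M,\qquad \ell_+^{(j)}>M+1\quad(1\le j\le M/4).$$
*In particular, for $M=2^{k-1}$ with $k\ge6$, the bound $\mu^{(k)}$ is exact and $\ell_+^{(k)}>\mu^{(k)}+1$.*

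*Proof* Plotkin's bound gives $A(n,d)\le M$. Take $M$ words whose columns run through all balanced vectors of length $M$ as evenly as possible. Their relative distances tend to $M/(2M-2)>\delta$, so $A(n,d)=M$ for large $n$. Now apply Theorems 1, 3 and 4, noting that $k\le2^{k-3}$ for $k\ge6$. □

On these instances, Laurent's hierarchy can be exact only at a level where the exponent of her program exceeds $2^{M/2-1}-1$. For $\lambda^{(M)}$ the exponent is $M(2M-1)$. The value of $A(n,d)$ is classical here, so the corollary is a comparison between the hierarchies. Table 1 lists their sizes and guarantees at the first levels.

**Table 1** Exponents of $n$ in the sizes, and guaranteed ranges of exactness

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Exponent for $\ell_+^{(k)}$ and $\mu^{(k)}$ | 1 | 7 | 31 | 127 | 511 | 2047 |
| Exponent for $\lambda_+^{(k)}$ and $\xi^{(k)}$ | 1 | 6 | 15 | 28 | 45 | 66 |
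| $\ell_+^{(k)}$ and $\lambda_+^{(k)}$ are exact for $A(n,d)\le$ | 1 | 2 | 3 | 4 | 5 | 6 |
| $\mu^{(k)}$ is exact for $A(n,d)\le$ | 1 | 2 | 4 | 8 | 16 | 32 |

We have not run these programs, and we do not know how large the gap between $\ell^{(k)}$ and $\lambda^{(k)}$ can be.

## References

1. Bachoc, C., Gijswijt, D.C., Schrijver, A., Vallentin, F.: Invariant semidefinite programs. arXiv:1007.2905 (2010)
2. Banica, T., Bichon, J., Collins, B.: The hyperoctahedral quantum group. J. Ramanujan Math. Soc. **22**, 345–384 (2007)
3. Banica, T., Nechita, I.: Flat matrix models for quantum permutation groups. Adv. Appl. Math. **83** (2017)
4. De Klerk, E., Pasechnik, D.V., Schrijver, A.: Reduction of symmetric semidefinite programs using the regular $*$-representation. Math. Program. **109**, 613–624 (2007)
5. Deligne, P.: La catégorie des représentations du groupe symétrique $S_t$, lorsque $t$ n'est pas un entier naturel. In: Algebraic Groups and Homogeneous Spaces. Tata Institute, Mumbai (2007)
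6. Delsarte, P.: An algebraic approach to the association schemes of coding theory. Philips Res. Rep. Suppl. **10** (1973)
7. Gay, W., Jeronimo, F.G., Liu, L.: The honeycomb framework for code bounds. arXiv:2608.20287 (2026)
8. Gijswijt, D.: Block diagonalization for algebra's associated with block codes. arXiv:0910.4515 (2009)
9. Gijswijt, D.C., Mittelmann, H.D., Schrijver, A.: Semidefinite code bounds based on quadruple distances. IEEE Trans. Inform. Theory **58**, 2697–2705 (2012)
10. Gribling, S., de Laat, D., Laurent, M.: Bounds on entanglement dimensions and quantum graph parameters via noncommutative polynomial optimization. Math. Program. **170**, 5–42 (2018)
11. Grigoriev, D.: Complexity of Positivstellensatz proofs for the knapsack. Comput. Complexity **10**, 139–154 (2001)
12. Gromada, D.: Some examples of quantum graphs. arXiv:2109.13618 (2021)
13. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
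14. Lasserre, J.B.: An explicit exact SDP relaxation for nonlinear 0–1 programs. Lecture Notes in Computer Science **2081**, 293–303 (2001)
15. Laurent, M.: Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. Math. Oper. Res. **28**, 871–883 (2003)
16. Laurent, M.: Strengthened semidefinite programming bounds for codes. Math. Program. **109**, 239–261 (2007)
17. Mančinska, L., Roberson, D.E.: Quantum isomorphism is equivalent to equality of homomorphism counts from planar graphs. arXiv:1910.06958 (2019)
18. Plotkin, M.: Binary codes with specified minimum distance. IRE Trans. Inform. Theory **6**, 445–450 (1960)
19. Polak, S.: New methods in coding theory: error-correcting codes and the Shannon capacity. arXiv:2005.02945 (2020)
20. Salmon, A.: The rate of the Delsarte bound for binary codes and spheres. arXiv:2610.21263 (2026)
21. Schrijver, A.: New code upper bounds from the Terwilliger algebra and semidefinite programming. IEEE Trans. Inform. Theory **51**, 2859–2866 (2005)
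22. Valiant, L.G.: Quantum circuits that can be simulated classically in polynomial time. SIAM J. Comput. **31**, 1229–1254 (2002)
23. Weyl, H.: The Classical Groups. Princeton University Press, Princeton (1939)
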